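# A Short Analysis of the Stochastic Three Points Method with Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth function on $\mathbb{R}^n$ from function values alone. Bibi, Bergou, Sener, Ghanem and Richtárik introduced importance sampling into the stochastic three points method and proved four complexity bounds, covering non-convex, convex and strongly convex objectives. We give a shorter, self-contained proof of this result. Each non-convex bound is a single average of the descent inequality. The convex and strongly convex bounds come from two values of one parameter in a common inequality, and their proof involves no norm of the gradient. All four bounds are obtained with the same or smaller constants, and with a wider range for the finite-difference parameter. We also make explicit a stepsize condition that the original convex proofs use, and without which those two statements are false.

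## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f$ is differentiable, possibly non-convex, and has a global minimizer $x_*$. Smoothness is required only along the coordinate axes.

**Assumption 1.** There are constants $L_1,\dots,L_n>0$ such that, for all $x\in\mathbb{R}^n$, $s\in\mathbb{R}$ and $i$,

$$f(x_*)\le f(x+se_i)\le f(x)+s\,\nabla_i f(x)+\frac{L_i}{2}s^2 .$$

**DFO.** In derivative-free optimization (DFO), an algorithm for (1) may query $f$ but not $\nabla f$ (Conn, Scheinberg and Vicente 2009). Direct search, which compares values of $f$ at trial points, goes back to Hooke and Jeeves (1961). Its worst-case complexity was analyzed much later (Vicente 2013).

Bergou, Gorbunov and Richtárik (2020) introduced the *Stochastic Three Points* (STP) method. It tries a step forward and a step backward along a random direction, and keeps the current point if both are worse. Bibi et al. (2020) proposed the variant STP$_{\text{IS}}$ of Algorithm 1, in which each coordinate has its own probability and its own stepsize. Later work added momentum (Gorbunov et al. 2020) and established almost sure convergence of STP (El Bakkali El Kadi and Saadi 2025).

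> **Algorithm 1: STP$_{\text{IS}}$** (Bibi et al. 2020)
>
> **Initialization.** Fix $x_0\in\mathbb{R}^n$, scales $v_1,\dots,v_n>0$, and a probability vector $p$ with positive entries.
>
> **For** $k=0,1,2,\dots$
> 1. Draw $i_k$ from $p$, independently of the past.
> 2. Compute a stepsize $\alpha_{i_k}\ge0$ and put $x_\pm=x_k\pm\alpha_{i_k}e_{i_k}$.
> 3. Let $x_{k+1}$ be a point of $\{x_k,x_+,x_-\}$ at which $f$ is smallest.

**Notation:** The target accuracy is $\epsilon>0$. We write

$$r_k=\mathbb{E}[f(x_k)]-f(x_*),\qquad \Delta_k=r_k-r_{k+1},\qquad g_k=\mathbb{E}\|\nabla f(x_k)\|_1 .$$

Each $x_k$ takes finitely many values, so all expectations are finite. The bounds depend on the constants

$$L=\max_i L_i,\qquad m=\min_i\frac{p_i}{v_i},\qquad S=\sum_{i=1}^n\frac{p_iL_i}{v_i^2},\qquad M=\sum_{i=1}^n\frac{v_i}{p_i}\le\frac nm .$$

## 2 Paper Overview and Contributions

The main result of Bibi et al. (2020) consists of their Theorems 1–4. We prove all four, with the same numbering, for the same algorithm and stepsize rules. The proofs are in Appendices A–D and rely on no cited result.

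### 2.1 Complexity bounds

Table 1 compares the bounds. In Theorems 3 and 4 we state the condition $v_i\ge L_i$, which the original proofs use but the original statements omit. Appendix E shows that both statements fail if it is dropped. It also checks that we admit every finite-difference parameter that the original proofs admit.

| Assumptions on $f$ | Bibi et al. (2020) | This paper | Theorem |
|---|---|---|---|
| None | $\frac{2}{m^2\epsilon^2}\left(\frac{\sqrt2 r_0}{\alpha_0}+\frac{\alpha_0S}{2}\right)^2$ | the same | 1 |
| None | $\frac{2nr_0}{(m-S/(2n))\epsilon^2}$ | $\frac{nr_0}{(m-S/(2n))\epsilon^2}$ | 2 |
| Convex, $R_0<\infty$ | $\frac{8n}{m}R_0^2\left(\frac1\epsilon-\frac1{r_0}\right)$ | $4MR_0^2\left(\frac1\epsilon-\frac1{r_0}\right)$ | 3 |
| $\lambda$-strongly convex | $\frac1{\lambda m}\log\frac{2r_0}{\epsilon}$ | the same | 4 |

*Table 1: Numbers of iterations that suffice for accuracy $\epsilon$. Assumption 1 is in force in every row.*

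### 2.2 Simplified proofs

**Decreasing stepsizes.** Summing the descent inequality directly loses a factor $\log K$, because the squared stepsizes are not summable. Bibi et al. (2020) and Bergou, Gorbunov and Richtárik (2020, Theorem 4.1) avoid this loss in three stages. They restrict to the second half of the run, select an iteration by the pigeonhole principle, and estimate its stepsize from both sides. We multiply the $k$th inequality by $k+1$ and average over the whole run. This one operation returns the constants of Theorem 1 for every $\alpha_0$.

**Finite-difference stepsizes.** The original proofs of Theorems 3 and 4 expand the decrease into five terms. The cross terms require an upper bound on the gradient, which is obtained from global smoothness. The main term requires a lower bound on a gradient norm, which differs between the two cases. Two different perturbed recursions must then be solved. Sharper analyses of STP avoid the cross terms, but still pass through a gradient bound and a recursion for each class of functions (Bergou, Gorbunov and Richtárik 2020, Theorems 5.5 and 6.3).

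We instead compare the step taken by the method with a step towards $x_*$. The resulting inequality, Lemma 2, is linear in the gradient, so the definition of convexity applies to it directly. No gradient bound, norm conversion or Polyak–Łojasiewicz inequality is needed. Each theorem then follows by choosing one parameter and evaluating one integral.

The savings are mainly in Theorems 1 and 3. For Theorem 4, the gain over the later literature is that it no longer needs an argument of its own. For Theorem 2 we use the known telescoping proof (Bergou, Gorbunov and Richtárik 2020, Theorem 4.2; Gorbunov et al. 2020, Theorems 3.1 and E.1) and claim nothing new.

### 2.3 Earlier ideas

The tools are known, and our contribution is the short proof assembled from them.

- Lemma 1 is the usual descent inequality for STP, written with a signed step.
- Lacoste-Julien, Schmidt and Bach (2012) used the weights $k+1$ to replace averaging over the second half of a run of the stochastic subgradient method. Nedić and Lee (2014) used increasing weights with stepsizes of order $1/\sqrt k$.
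- The error term $Lt^2/8$, obtained by completing a square, comes from the analysis of STP. See Gorbunov et al. (2020, Theorem 3.5) and El Bakkali El Kadi and Saadi (2025, Lemma 2).
- Comparison with a step towards $x_*$ is standard in composite minimization, for example in Richtárik and Takáč (2014).
- Lemma 3 is a deterministic form of the variable drift theorem of Mitavskiy, Rowe and Cannings and of Johannsen. See Lengler (2018, Theorem 3).

## 3 Non-Convex Case

We begin with the two bounds that use Assumption 1 alone. The first is for decreasing stepsizes.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\alpha_{i_k}=\frac{\alpha_0}{v_{i_k}\sqrt{k+1}}$ for a constant $\alpha_0>0$. Then $\min_{0\le k\le K}\mathbb{E}\|\nabla f(x_k)\|_1\le\epsilon$ whenever*

$$K\ge\frac{2}{m^2\epsilon^2}\left(\frac{\sqrt2\,r_0}{\alpha_0}+\frac{\alpha_0S}{2}\right)^2. \tag{2}$$

The proof bounds a weighted mean of the $g_k$. The guarantee therefore also holds for an iterate drawn from $x_0,\dots,x_K$ with probability proportional to $k+1$.

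**Importance sampling.** With $\alpha_0=8^{1/4}\sqrt{r_0/S}$, the right side of (2) equals $4\sqrt2\,r_0S/(m\epsilon)^2$. Taking $p_i\propto v_i=\sqrt{L_i}$ gives $S/m^2=(\sum_i\sqrt{L_i})^2$, and taking $p_i\propto v_i=L_i$ gives $S/m^2=n\sum_iL_i$. These are the two importance sampling constants of Bibi et al. (2020), and neither exceeds $n^2L$.

The second bound is for fixed stepsizes.

**Theorem 2.** *Suppose that Assumption 1 holds, that $S<2nm$, and that $\alpha_{i_k}=\frac{\epsilon}{nv_{i_k}}$. Then $\min_{0\le k\le K}\mathbb{E}\|\nabla f(x_k)\|_1\le\epsilon$ whenever*

$$K\ge\frac{nr_0}{\left(m-\frac{S}{2n}\right)\epsilon^2}. \tag{3}$$

For $p_i\propto v_i=L_i$, the right side of (3) is $2r_0n\sum_iL_i/\epsilon^2$.

## 4 Convex Case

From here on the stepsize is computed from a finite difference with parameter $t>0$:

$$\alpha_{i_k}=\frac{|f(x_k+te_{i_k})-f(x_k)|}{t\,v_{i_k}},\qquad\text{with } v_i\ge L_i\text{ for all } i. \tag{4}$$

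**Assumption 2.** The function $f$ is convex, and $R_0=\max\{\|x-x_*\|_\infty: f(x)\le f(x_0)\}$ is finite.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and use the stepsizes (4) with $LMR_0^2\,t^2\le2\epsilon^2$. Then $\mathbb{E}[f(x_k)]-f(x_*)\le\epsilon$ whenever*

$$k\ge4MR_0^2\left(\frac1\epsilon-\frac1{r_0}\right). \tag{5}$$

Let $v_i=L_i$. The sampling $p_i\propto L_i$ gives $M=n\sum_iL_i$, the constant in Bibi et al. (2020). The sampling $p_i\propto\sqrt{L_i}$ gives $M=(\sum_i\sqrt{L_i})^2$, which is the least possible value by the Cauchy–Schwarz inequality. Nesterov (2012) obtained the latter constant for coordinate descent with exact derivatives.

## 5 Strongly Convex Case

Under strong convexity the same stepsize rule gives a logarithmic dependence on $\epsilon$.

**Assumption 3.** There is $\lambda>0$ such that, for all $x,y\in\mathbb{R}^n$,

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac\lambda2\|x-y\|_2^2. \tag{6}$$

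**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, and use the stepsizes (4) with $Lt^2\le4\lambda m\epsilon$. Then $\mathbb{E}[f(x_k)]-f(x_*)\le\epsilon$ whenever*

$$k\ge\frac1{\lambda m}\log\frac{2r_0}{\epsilon}. \tag{7}$$

Here $1/m=\max_i v_i/p_i$. For $v_i=L_i$, this equals $\sum_iL_i$ when $p_i\propto L_i$, and $nL$ when $p$ is uniform.

## 6 Conclusion

The four complexity bounds for STP$_{\text{IS}}$ follow from one descent inequality and the monotonicity of the method. For prescribed stepsizes it suffices to average that inequality. For finite-difference stepsizes it suffices to compare with a step towards the minimizer. No constant is lost in the process, and the bounds of Theorems 2 and 3 improve by a factor of at least two.

---

# Appendix

## A Preliminaries

The current point is always a candidate, so $f(x_*)\le f(x_{k+1})\le f(x_k)$. Hence

$$\Delta_k\ge0\qquad\text{and}\qquad\Delta_0+\dots+\Delta_K\le r_0. \tag{8}$$

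**Lemma 1.** *Suppose that Assumption 1 holds and that $\alpha_{i_k}=|a_{i_k}|/v_{i_k}$, where the vector $a\in\mathbb{R}^n$ is determined by $k$ and $x_k$. Then*

$$\Delta_k\ge\mathbb{E}\sum_{i=1}^n\frac{p_i}{v_i}\left(a_i\nabla_if(x_k)-\frac{L_i}{2v_i}a_i^2\right).$$

*Proof.* If $i_k=i$, then $x_k-(a_i/v_i)e_i$ is one of $x_\pm$. Assumption 1 therefore gives

$$f(x_k)-f(x_{k+1})\ge\frac{a_i}{v_i}\nabla_if(x_k)-\frac{L_ia_i^2}{2v_i^2}.$$

Take expectations, using that $i_k$ is independent of $x_k$. ∎

## B Non-Convex Case

In both theorems $\alpha_{i_k}=\gamma_k/v_{i_k}$ for a deterministic $\gamma_k>0$. In Lemma 1 take $a_i=\gamma_k$ if $\nabla_if(x_k)\ge0$, and $a_i=-\gamma_k$ otherwise. Dividing by $\gamma_k$ gives

$$m\,g_k\le\frac{\Delta_k}{\gamma_k}+\frac{S\gamma_k}{2}. \tag{9}$$

*Proof of Theorem 1.* Put $\gamma_k=\alpha_0/\sqrt{k+1}$ in (9) and multiply by $k+1$:

$$m(k+1)g_k\le\frac{(k+1)^{3/2}\Delta_k}{\alpha_0}+\frac{\alpha_0S}{2}\sqrt{k+1}.$$

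Average over $k=0,\dots,K$. The mean of $k+1$ is $h=K/2+1$, so the mean of $\sqrt{k+1}$ is at most $\sqrt h$ by concavity. By (8), the mean of $(k+1)^{3/2}\Delta_k$ is at most $\sqrt{K+1}\,r_0\le\sqrt{2h}\,r_0$. Thus

$$mh\min_{k\le K}g_k\le\sqrt h\left(\frac{\sqrt2\,r_0}{\alpha_0}+\frac{\alpha_0S}{2}\right)\overset{(2)}{\le}mh\,\epsilon. \qquad\blacksquare$$

*Proof of Theorem 2.* Put $\gamma_k=\epsilon/n$ in (9) and average over $k=0,\dots,K$:

$$m\min_{k\le K}g_k\overset{(8)}{\le}\frac{nr_0}{(K+1)\epsilon}+\frac{S\epsilon}{2n}\overset{(3)}{\le}m\epsilon. \qquad\blacksquare$$

## C Convex Case

If $r_0\le\epsilon$, Theorems 3 and 4 follow from (8). We assume $r_0>\epsilon$ from now on. The next two lemmas serve both theorems, since convexity is the case $\lambda=0$ of (6).

**Lemma 2.** *Suppose that Assumption 1 holds, that (6) holds with some $\lambda\ge0$, and that the stepsizes are given by (4). Fix $k$ and put $z=x_k-x_*$. Then, for every $\tau\ge0$,*

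$$\Delta_k\ge\tau r_k-\frac{Lt^2}{8}-\frac\tau2\,\mathbb{E}\sum_{i=1}^n\left(\frac{\tau v_i}{p_i}-\lambda\right)z_i^2 .$$

*Proof.* Let $d=\nabla f(x_k)$ and $a_i=(f(x_k+te_i)-f(x_k))/t$. Convexity and Assumption 1 give $0\le a_i-d_i\le L_it/2$. Hence, for any real $u_i$,

$$a_id_i-\frac{a_i^2}{2}=\frac{d_i^2}{2}-\frac{(a_i-d_i)^2}{2}\ge u_id_i-\frac{u_i^2}{2}-\frac{L_i^2t^2}{8}.$$

Choose $u_i=\tau v_iz_i/p_i$ and substitute into Lemma 1. Since $L_i/v_i\le1$ and $\sum_ip_iL_i^2/v_i\le L$, we obtain

$$\Delta_k\ge\mathbb{E}\left[\tau\langle d,z\rangle-\frac{\tau^2}{2}\sum_{i=1}^n\frac{v_i}{p_i}z_i^2\right]-\frac{Lt^2}{8}.$$

Finally, (6) with $x=x_*$ and $y=x_k$ says that $\langle d,z\rangle\ge f(x_k)-f(x_*)+\frac\lambda2\|z\|_2^2$. ∎

**Lemma 3.** *Let $\phi$ be positive and non-decreasing on $[\epsilon,r_0]$, and suppose that $\Delta_j\ge\phi(r_j)$ whenever $r_j>\epsilon$. Then $r_k\le\epsilon$ for all $k\ge\int_\epsilon^{r_0}dr/\phi(r)$.*

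*Proof.* If $r_k>\epsilon$, then $r_0\ge\dots\ge r_k>\epsilon$, and so

$$k\le\sum_{j<k}\frac{r_j-r_{j+1}}{\phi(r_j)}\le\int_{r_k}^{r_0}\frac{dr}{\phi(r)}<\int_\epsilon^{r_0}\frac{dr}{\phi(r)}. \qquad\blacksquare$$

*Proof of Theorem 3.* Every iterate satisfies $\|x_j-x_*\|_\infty\le R_0$, and $R_0>0$ because $r_0>0$. Apply Lemma 2 at iteration $j$ with $\lambda=0$ and $\tau=r_j/(MR_0^2)$. Whenever $r_j>\epsilon$, the condition on $t$ gives

$$\Delta_j\ge\frac{r_j^2}{2MR_0^2}-\frac{Lt^2}{8}\ge\frac{r_j^2}{4MR_0^2}.$$

Apply Lemma 3 with $\phi(r)=r^2/(4MR_0^2)$. The integral is the right side of (5). ∎

## D Strongly Convex Case

*Proof of Theorem 4.* Take $\tau=\lambda m$ in Lemma 2. Then $\tau v_i/p_i\le\lambda$ for every $i$, so

$$\Delta_j\ge\lambda m\,r_j-\frac{Lt^2}{8}\ge\lambda m\left(r_j-\frac\epsilon2\right).$$

Apply Lemma 3 with $\phi(r)=\lambda m(r-\epsilon/2)$. The integral equals $\frac1{\lambda m}\log\left(\frac{2r_0}{\epsilon}-1\right)$, which is less than the right side of (7). ∎

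## E Comparison with the Original Hypotheses

This section is not used in the proofs. It checks that Theorems 3 and 4 cover the range of parameters treated by Bibi et al. (2020).

**The range of $t$.** Put $D=\max_i\sqrt{p_i}\,\sqrt{2nLr_0}$. Since $\max_ip_i\ge1/n$ and $r_0>\epsilon$, we have $D^2\ge2L\epsilon$.

In the convex case, the original conditions include $t\le\epsilon^2m/(8nR_0^2D)$ and $t\le\epsilon/(2D)$. Multiplying them and using $M\le n/m$ gives $LMR_0^2t^2\le\epsilon^2/32$, which implies our condition.

In the strongly convex case, the original condition implies $tD\le\lambda m\epsilon/2$, and hence $Lt^2\le(\lambda m)^2\epsilon/8$. Assumptions 1 and 3 and (4) give $\lambda\le L_i\le v_i$, so $\lambda m\le1$. Our condition again follows.

**The condition $v_i\ge L_i$.** With $d=\nabla f(x_k)$, both original proofs begin by bounding $-d_i^2/v_i+L_id_i^2/(2v_i^2)$ above by $-d_i^2/(2v_i)$. This step uses $v_i\ge L_i$.

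The condition cannot be dropped from either theorem. Take $n=1$, $f(x)=x^2/2$, $L_1=1$, $x_0=1$ and $v_1=1/2$. The stepsize is $2+t$, so both trial points are worse than $x_0$. The method never moves, for any $t>0$.

In Theorem 4 it cannot even be weakened to $v_i\ge cL_i$ with a fixed $c\in(0,1)$. Take $f(x)=\|x\|_2^2/2$, $L_i=\lambda=1$, $p_i=1/n$, $v_i=c$ and $x_0\ne0$, with $n$ so large that $n-1>cn$. After $k$ iterations, each coordinate has never been selected with probability $(1-1/n)^k$. Therefore, for every $t$,

$$r_k\ge(1-1/n)^kr_0\ge e^{-k/(n-1)}r_0 .$$

The bound (7) would give $r_k\le2e^{-k/(cn)}r_0$ for small enough $t$, which is a contradiction for large $k$.
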